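\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\agt}{\mathtt{agt}}
\newcommand{\obj}{\mathtt{obj}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\dia}[1]{\langle #1\rangle}

\title{The Least First-order Repair of Craig Interpolation for\\
the Standard Term-modal Logics\\ with Equality and Non-rigid Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study what must be added to constant-domain term-modal logic with equality and non-rigid terms to obtain Craig interpolation. Consider any elementary class of frames closed under bisimulation products, such as the class for $\mathbf K$, $\mathbf{S4}$, $\mathbf{KD45}$ or $\mathbf{S5}$. Over such a class there is a least Boolean-closed fragment of first-order logic that contains the term-modal language and has interpolation. It is obtained by adding Vlach's operators for storing and retrieving worlds. Over strict linear orders with infinite domains the least such fragment is instead the hybrid language, and over some elementary classes there is none. We also prove that no family of modal connectives of bounded dimension, first-order definable or not, restores interpolation over any class containing the $\mathbf{S5}$ frames. The results apply to ordinary first-order modal logic as well. The main tool is a non-rigid constant that names the current world in a copy of the model kept inside the domain.
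\end{abstract}

\section{Introduction}

In this paper, we identify the least first-order extension of the standard constant-domain term-modal logics that has the Craig interpolation property. In term-modal logic \cite{FTV}, the index $t$ of an operator $K_t$ is a term, so that one can quantify over the agents whose knowledge is described. We use the two-sorted version with equality and non-rigid terms due to Liberman et al.~\cite{LAR}. Sawasaki~\cite{Saw24,Saw25} showed that their Hilbert-style system misses the valid formula $x=c\to(P(x)\to P(c))$. Thus their calculus does not capture all that the semantics says about a non-rigid constant. Our subject is the corresponding question for the language. What can be defined implicitly with the help of such a constant, and what must be added to define it explicitly?

That something must be added has been known since Fine~\cite{Fine}, who proved that interpolation and Beth's theorem fail for all constant-domain first-order modal logics between $\mathbf K$ and $\mathbf{S5}$. Two repairs are known. Fitting~\cite{Fit} added propositional quantifiers to first-order $\mathbf{S5}$. Areces, Blackburn and Marx~\cite{ABM} added the apparatus of hybrid logic and obtained interpolation for every class of frames definable in the bounded fragment. Kurucz, Wolter and Zakharyaschev~\cite{KWZ} give a recent account of the problem. These results give sufficient additions, but they do not say which additions are necessary.

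Let $\VV$ be the term-modal language extended with an operator $\dn s$, which stores the current world in a variable $s$, and an operator $@_s$, which returns to it. Such operators were introduced by Vlach~\cite{Vlach} for the analysis of natural language; see also \cite{Cres}. The hybrid language $\HH$ can in addition test whether the current world \emph{is} the stored one. Call a Boolean-closed fragment of the first-order correspondence language a \emph{repair} if it contains the term-modal language and has interpolation. We prove the following.
\begin{enumerate}
\item Over every elementary class of frames, every repair contains $\VV$. If the class is closed under bisimulation products, then $\VV$ is itself a repair, and so it is the least one (Theorem~\ref{thm:least}). This covers the fifteen logics of the modal cube and $\mathbf{S4.2}$, where $\VV$ is strictly weaker than $\HH$.
\item Over every elementary class of frames with infinite domains, a first-order property is the unique first-order interpolant of some term-modal implication if and only if it is invariant under bounded morphisms within the class (Theorem~\ref{thm:exact}). Over strict linear orders with infinite domains, the least repair is $\HH$ (Corollary~\ref{cor:lin}).
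\item For every $k$, some term-modal implication valid on all frames has no interpolant in any extension by $k$-dimensional connectives, over any class containing the $\mathbf{S5}$ frames (Theorem~\ref{thm:dim}). The connectives may have arbitrary isomorphism-invariant truth conditions.
\end{enumerate}

The closest earlier results are those of ten Cate~\cite{tC} on propositional languages with nominals or the difference operator, and of ten Cate and Comer~\cite{tCC} on fragments of classical logic. They find least extensions with interpolation by simulating one binder at a time with fresh symbols, assuming closure under substitution. The term-modal language has no nominals and cannot return to an earlier world, and we proceed differently. We describe a whole model inside the domain and use a non-rigid constant to map the actual model to it. Letting individuals stand for worlds is a familiar device, and forcing a unique interpolant is the idea behind the $\Delta$-closure of abstract model theory \cite{MSS}. The new part of our results is the necessity of the additions. The proof that $\VV$ suffices combines two standard methods, back-and-forth arguments and the bisimulation products of Marx~\cite{Marx}; see also \cite{BtCI}.

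None of the results depends on having many agents. They hold, with the same proofs, for ordinary constant-domain first-order modal logic with equality and non-rigid terms (Remark~\ref{rem:foml}). We work with validity throughout and do not propose a Hilbert-style system.

The plan is the following. Section~\ref{sec:syntax} introduces the languages and their semantics. Section~\ref{sec:forced} constructs implications with prescribed interpolants. Section~\ref{sec:least} determines the least repair, and Section~\ref{sec:dim} treats connectives of bounded dimension.

\section{Syntax, Semantics and the Interpolation Property}
\label{sec:syntax}

We take the syntax of \cite{LAR} as amended in \cite{Saw24}, and add state variables to it.

\begin{definition}[Signature]
There are countably infinite sets of \emph{individual variables} of type $\agt$ and of type $\obj$, and a countably infinite set of \emph{state variables}. A \emph{signature} $\sigma$ is a finite set of relation symbols and function symbols. Constants are the nullary function symbols. Each argument place accepts agents, objects or both, and each function symbol has value type $\agt$ or $\obj$. Equality is a logical symbol. Terms are formed as usual, respecting types.
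\end{definition}

\begin{definition}[Languages]
The \emph{hybrid formulas} over $\sigma$ are given by
\[
\varphi ::= P(t_1,\dots,t_n)\mid t_1=t_2\mid\neg\varphi\mid\varphi\land\varphi\mid\forall x\varphi\mid K_t\varphi\mid\dn s\,\varphi\mid @_s\varphi\mid s,
\]
where $t$ has type $\agt$ and $s$ is a state variable, which is bound by $\dn s$. A \emph{Vlach formula} is formed without the last clause, and a \emph{term-modal formula} without the last three. We write $\HH(\sigma)$, $\VV(\sigma)$ and $\LL(\sigma)$ for the sets of hybrid, Vlach and term-modal formulas over $\sigma$ without free state variables.
\end{definition}

We put $\dia t\varphi:=\neg K_t\neg\varphi$, $\Box\varphi:=\forall xK_x\varphi$ for a fresh $x$, and $\Diamond\varphi:=\neg\Box\neg\varphi$.

\begin{definition}[Frame, Model, Satisfaction]
A \emph{frame} $\langle D,W,R\rangle$ consists of a \emph{domain} $D=D_\agt\sqcup D_\obj$ with both parts non-empty, a non-empty set $W$ of worlds, and a relation $R_a\subseteq W\times W$ for each $a\in D_\agt$. A \emph{$\sigma$-model} adds, for each $\xi\in\sigma$ and $w\in W$, a relation or function $I(\xi,w)$ on $D$ of the appropriate type. A \emph{valuation} $v$ sends individual variables to individuals of their type, and state variables to worlds.

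At a world $w$, terms and atomic formulas are evaluated in the classical structure given by $I(\cdot,w)$. We write $\llbracket t\rrbracket^v_w$ for the value of $t$. The clauses for $\neg$, $\land$ and $\forall$ are classical, and
\begin{align*}
M,w&\models_v K_t\varphi &&\text{iff}\quad M,u\models_v\varphi\text{ for all $u$ with }wR_au,\text{ where }a=\llbracket t\rrbracket^v_w,\\
M,w&\models_v\dn s\,\varphi &&\text{iff}\quad M,w\models_{v[s\mapsto w]}\varphi,\\
M,w&\models_v @_s\varphi &&\text{iff}\quad M,v(s)\models_v\varphi,\\
M,w&\models_v s &&\text{iff}\quad w=v(s).
\end{align*}
\end{definition}

\begin{example}
Read $P(y)$ as ``$y$ is stolen''. The Vlach formula
\[
\dn s_0\,\dia x\dn s_1\,@_{s_0}\dia x\neg\exists y\,(P(y)\land @_{s_1}P(y))
\]
says that agent $x$ considers possible two scenarios that have no stolen item in common.
\end{example}

The \emph{correspondence language} $\FO(\sigma)$ is the first-order language with equality that has sorts for worlds, agents and objects, a ternary symbol for $R$, and the symbols of $\sigma$ with an extra world argument. A symbol with a place that accepts both types is split into finitely many sorted symbols. Its structures are just the $\sigma$-models.

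A \emph{property} over $\sigma$ is an $\FO(\sigma)$-formula $\chi(u,\bar x)$ with at most one free world variable $u$. We write $M,w\models_v\chi$ for $M\models\chi(w,v(\bar x))$. By the standard translation, we regard the members of $\HH(\sigma)$ as properties.

Classes of frames are taken to be closed under isomorphism. A class $\C$ is \emph{elementary} if it is defined by a set of $\FO(\emptyset)$-sentences. A \emph{$\C$-model} is a model on a frame in $\C$. Validity and equivalence \emph{over $\C$} refer to all $\C$-models, worlds and valuations.

\begin{definition}[Interpolant]
A \emph{condition} over $\sigma$ is any class of triples $\langle M,w,v\rangle$ in which $M$ is a $\sigma$-model. In a model of a larger signature it is evaluated in the reduct to $\sigma$. Let $\alpha$ and $\beta$ be properties over $\sigma_1$ and $\sigma_2$. An \emph{interpolant} of $\alpha\to\beta$ over $\C$ is a condition $\theta$ over $\sigma_1\cap\sigma_2$ such that $\alpha\to\theta$ and $\theta\to\beta$ are valid over $\C$. It is \emph{first-order} if it is defined by a property.
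\end{definition}

\begin{definition}[Fragment, Repair]
A \emph{fragment} $\FF$ assigns to each $\sigma$ a set $\FF(\sigma)$ of properties over $\sigma$ that includes $\LL(\sigma)$ and is closed under $\neg$ and $\land$. It is a \emph{repair} over $\C$ if every implication $\alpha\to\beta$ valid over $\C$, with $\alpha\in\FF(\sigma_1)$ and $\beta\in\FF(\sigma_2)$, has an interpolant over $\C$ in $\FF(\sigma_1\cap\sigma_2)$.

We write $\FF\leq_\C\FF'$ if, for all $\sigma$, every member of $\FF(\sigma)$ is equivalent over $\C$ to a member of $\FF'(\sigma)$. The word \emph{least} refers to $\leq_\C$.
\end{definition}

Fragments are not required to be closed under quantifiers, modal operators or substitution. The bisimulations that we need keep the individuals fixed.

\begin{definition}[Bisimulation, Morphism]
Let $M$ and $N$ be $\sigma$-models with the same agents and objects. Write $w\sim_0w'$ if $I^M(\xi,w)=I^N(\xi,w')$ for all $\xi\in\sigma$. A relation $Z$ between their worlds \emph{matches the successors} of $w$ and $w'$ if, for every agent $a$, each $R_a$-successor of either world is linked by $Z$ to some $R_a$-successor of the other.
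\begin{enumerate}
\item We write $w\sim_{n+1}w'$ if $w\sim_0w'$ and $\sim_n$ matches their successors.
\item A \emph{bisimulation} is a relation $Z\subseteq{\sim_0}$ that matches the successors of each of its pairs.
\item A \emph{(bounded) morphism} from $M$ to $N$ is a bisimulation that is a partial function.
\item A property $\chi$ is \emph{$\C$-invariant} if $M,w\models_v\chi$ is equivalent to $N,h(w)\models_v\chi$ whenever $h$ is a morphism between $\C$-models $M,N$ and is defined at $w$.
\end{enumerate}
\end{definition}

By induction, ${\sim_{n+1}}\subseteq{\sim_n}$, and every bisimulation is included in every $\sim_n$.

\begin{proposition}\label{prop:inv}
Let $M,N$ be as above, and let the valuations $v,v'$ agree on individual variables. Then $M,w\models_v\varphi$ iff $N,w'\models_{v'}\varphi$ in each of the following cases.
\begin{enumerate}
\item $\varphi$ is a Vlach formula with at most $n$ nested operators $K_t$, $w\sim_nw'$, and $v(s)\sim_nv'(s)$ for all $s$ free in $\varphi$.
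\item $\varphi$ is a hybrid formula, and some injective morphism sends $w$ to $w'$ and $v(s)$ to $v'(s)$ for all $s$ free in $\varphi$.
\end{enumerate}
In particular, the members of $\VV(\sigma)$ are $\C$-invariant for every $\C$.
\end{proposition}

\begin{proof}
We use induction on $\varphi$. In both cases $w\sim_0w'$, so terms have the same values and atomic formulas the same truth values. For $\forall x$, use the same individual on both sides. The operator $\dn s$ copies the current pair of worlds into the valuations, and $@_s$ makes a stored pair current, so both preserve the hypothesis. For $K_t$, the index denotes the same agent on both sides. Its successors are matched by $\sim_{n-1}$ in case~1, where the stored pairs also belong to $\sim_{n-1}$, and by the morphism in case~2. The formula $s$ occurs only in case~2 and is handled by injectivity.
\end{proof}

When the size of the domain is bounded, Vlach's operators add nothing.

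\begin{proposition}\label{prop:finite}
For every $\varphi\in\VV(\sigma)$ and $m\in\mathbb N$, some formula of $\LL(\sigma)$ is equivalent to $\varphi$ on all models with $|D|\leq m$.
\end{proposition}

\begin{proof}
Fix finite numbers of agents and of objects. Let $\bar z$ be a list of that many fresh variables of each type, and let $\mathit{En}(\bar z)$ say that they enumerate the domain without repetition. A \emph{description} over a finite set of formulas is a conjunction that chooses, for each member, either it or its negation. Let $\Theta_0$ consist of all formulas $P(\bar y)$ and $f(\bar y)=z$ over $\sigma$ with variables from $\bar z$, and put
\[
\Theta_{n+1}=\Theta_0\cup\{\dia z\delta\mid z\text{ is an agent variable in }\bar z,\ \delta\text{ is a description over }\Theta_n\}.
\]
These sets are finite. If $\mathit{En}(\bar z)$ holds in two models, identify their domains along $\bar z$. By induction on $n$, two worlds then agree on $\Theta_n$ iff they are related by $\sim_n$.

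Let $n$ bound the nesting of operators $K_t$ in $\varphi$. Let $\psi$ be the disjunction of those descriptions over $\Theta_n\cup\{x=z\mid x\text{ is free in }\varphi,\ z\text{ is in }\bar z\}$ that are satisfiable together with $\mathit{En}(\bar z)\land\varphi$. By Proposition~\ref{prop:inv}, $\mathit{En}(\bar z)\to(\varphi\leftrightarrow\psi)$ is valid. Hence $\exists\bar z(\mathit{En}(\bar z)\land\psi)$ is equivalent to $\varphi$ on models of the chosen size, and false on all others. Take the disjunction over the finitely many possible sizes.
\end{proof}

\section{Interpolants Forced by Non-rigid Terms}
\label{sec:forced}

In this section, we turn an invariant property into a term-modal implication that leaves essentially no choice of interpolant.

Fix a signature $\sigma$ and a type $\rho\in\{\agt,\obj\}$. Individuals of type $\rho$ will serve as names of worlds. Let $\tau_\rho$ consist of the following new symbols:
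\begin{itemize}
\item a constant $c$ of type $\rho$;
\item relation symbols $E$ of type $\langle\rho\rangle$ and $S$ of type $\langle\agt,\rho,\rho\rangle$;
\item for each $\xi\in\sigma$, a symbol $\xi^*$ of the same kind with an additional first argument of type $\rho$.
\end{itemize}

\begin{definition}[Coded Model]
Let $M$ be a $(\sigma\cup\tau_\rho)$-model and $w$ a world with $I(E,w)\neq\emptyset$. The \emph{coded model} $M[w]$ is the $\sigma$-model with the same agents and objects as $M$ whose worlds are the elements of $I(E,w)$. In it, $eR_ae'$ holds iff $\langle a,e,e'\rangle\in I(S,w)$. The interpretation of $\xi$ at $e$ is obtained from $I(\xi^*,w)$ by fixing the first argument to be $e$.
\end{definition}

For an $\FO(\sigma)$-formula $\eta$, let $\eta^*$ result from replacing world variables by fresh variables of type $\rho$, relativizing their quantifiers to $E$, and replacing $R$ by $S$ and each $\xi$ by $\xi^*$. This is a term-modal formula without modal operators. When the former world variables take values in $I(E,w)$, it holds at $w$ in $M$ iff $\eta$ holds in $M[w]$.

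So the term-modal language can make any first-order statement about the coded model. The constant $c$ connects this model with the actual one.

\begin{definition}[Naming Formula]
Let $\lambda$ be the conjunction of the universal closures of the following formulas, taken for all admissible types of the variables $\bar y$. The displayed variables are distinct.
\begin{enumerate}
\item[(N1)] $Q(\bar y)\to K_xQ(\bar y)$ and $\neg Q(\bar y)\to K_x\neg Q(\bar y)$ for each relation symbol $Q\in\tau_\rho$, and $g(\bar y)=z\to K_x\,g(\bar y)=z$ for each function symbol $g\in\tau_\rho$ other than $c$.
\item[(N2)] $E(c)$.
\item[(N3)] $P(\bar y)\leftrightarrow P^*(c,\bar y)$ and $f(\bar y)=f^*(c,\bar y)$ for all relation symbols $P$ and function symbols $f$ in $\sigma$.
\item[(N4)] $\dia x(z=c)\leftrightarrow(E(z)\land S(x,c,z))$.
\end{enumerate}
We put $\lambda_n:=\lambda\land\Box\lambda\land\dots\land\Box^n\lambda$.
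\end{definition}

In (N4), the left occurrence of $c$ is evaluated at a successor and the right one at the current world.

\begin{proposition}\label{prop:name}
Suppose that $M,w\models\lambda_n$ for all $n$. Then the map $h(u)=I(c,u)$, defined on the worlds reachable from $w$ in zero or more steps, is a morphism from the $\sigma$-reduct of $M$ to $M[w]$.
\end{proposition}

\begin{proof}
The formula $\lambda$ holds at every reachable world. By (N1), each symbol of $\tau_\rho$ other than $c$ has the same interpretation at all these worlds as at $w$. Let $u$ be reachable. By (N2), $h(u)$ is a world of $M[w]$, and by (N3) we have $u\sim_0h(u)$. By (N4), for every agent $a$ the image under $h$ of the set of $R_a$-successors of $u$ is exactly the set of $R_a$-successors of $h(u)$ in $M[w]$. Thus $h$ matches the successors of $u$ and $h(u)$.
\end{proof}

Call a model \emph{nameable} if $D$ is infinite and $|W|\leq|D|$. Every countable model with an infinite domain is nameable.

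\begin{proposition}\label{prop:A}
Let $\C$ be elementary and let $\chi$ be a $\C$-invariant property over $\sigma$. There are a signature $\tau$ disjoint from $\sigma$ and a formula $A_\chi\in\LL(\sigma\cup\tau)$ such that
\begin{enumerate}
\item $A_\chi\to\chi$ is valid over $\C$;
\item every nameable $\C$-model of signature $\sigma$ has an expansion to $\sigma\cup\tau$ in which $\chi\to A_\chi$ holds at all worlds under all valuations.
\end{enumerate}
\end{proposition}

\begin{proof}
Let the theory $T$ define $\C$, and fix $\rho$. Consider the following set of term-modal formulas:
\[
\Gamma=\{\lambda_n\mid n\in\mathbb N\}\cup\{\eta^*\mid\eta\in T\}\cup\{\chi^*(c,\bar x)\}.
\]
Suppose that $M$ is a $\C$-model and $M,w\models_v\Gamma$. Then $M[w]$ is a $\C$-model, and it satisfies $\chi$ at the world $I(c,w)$ under $v$. By Proposition~\ref{prop:name} and the invariance of $\chi$, we have $M,w\models_v\chi$. So $T\cup\Gamma$ entails $\chi$ in first-order logic. By compactness, there is a finite conjunction $A^\rho$ of members of $\Gamma$ such that $A^\rho\to\chi$ is valid over $\C$. Choose $\tau_\agt$ and $\tau_\obj$ disjoint, let $\tau$ be their union, and put $A_\chi:=A^\agt\lor A^\obj$. This gives item~1.

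For item~2, let $M$ be a nameable $\C$-model. For some $\rho$ there is an injection $\iota\colon W\to D_\rho$. Put $I(c,u)=\iota(u)$. Interpret the other symbols of $\tau_\rho$ in the same way at all worlds, as follows. The symbol $E$ denotes $\iota[W]$, the symbol $S$ denotes $\{\langle a,\iota(u),\iota(u')\rangle\mid uR_au'\}$, and $\xi^*$ with first argument $\iota(u)$ denotes $I(\xi,u)$. Choose the remaining values of $\xi^*$ arbitrarily but independently of the world, and interpret $\tau\setminus\tau_\rho$ arbitrarily.

In this expansion $\lambda$ holds everywhere. Moreover, $\iota$ together with the identity on $D$ is an isomorphism from $M$ to the model coded at any world. Hence all of $\Gamma$, and so $A^\rho$, holds wherever $\chi$ does.
\end{proof}

\begin{theorem}[Forced Interpolants]\label{thm:forced}
Let $\C$ be elementary and let $\chi$ be a $\C$-invariant property over $\sigma$. There are $A\in\LL(\sigma_1)$ and $B\in\LL(\sigma_2)$ with $\sigma_1\cap\sigma_2=\sigma$ such that $\chi$ is an interpolant of $A\to B$ over $\C$, and the following hold for every class $\C'\subseteq\C$ and every interpolant $\theta$ of $A\to B$ over $\C'$.
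\begin{enumerate}
\item $\theta$ and $\chi$ agree on all nameable $\C'$-models.
\item If $\C'$ is elementary and $\theta$ is first-order, then for some $m\in\mathbb N$ they agree on all $\C'$-models with $|D|>m$.
\end{enumerate}
\end{theorem}

\begin{proof}
The property $\neg\chi$ is also $\C$-invariant. Apply Proposition~\ref{prop:A} to $\chi$ and to $\neg\chi$ with disjoint sets of new symbols, and put $A:=A_\chi$ and $B:=\neg A_{\neg\chi}$. Then $A\to\chi$ and $\chi\to B$ are valid over $\C$.

A nameable $\C'$-model has an expansion in which both $\chi\to A$ and $B\to\chi$ hold throughout. The frame is unchanged, so $A\to\theta$ and $\theta\to B$ hold there too. Thus $\theta$ and $\chi$ agree in the expansion, and hence in the original model. This proves item~1.

For item~2, suppose that there is no such $m$. By compactness, $\theta$ and $\chi$ disagree in some $\C'$-model with an infinite domain. By the downward L\"owenheim--Skolem theorem, this model can be taken countable, contradicting item~1.
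\end{proof}

For infinite domains, invariance is also necessary for a property to be forced in this way. We use Robinson's joint consistency theorem \cite{CK}: two consistent theories that contain the same complete theory in their common language have a consistent union.

\begin{theorem}[Unique Interpolants]\label{thm:exact}
Let $\C$ be an elementary class of frames with infinite domains. A property $\chi$ over $\sigma$ is $\C$-invariant iff there are $A\in\LL(\sigma_1)$ and $B\in\LL(\sigma_2)$ with $\sigma_1\cap\sigma_2=\sigma$ such that $\chi$ is, up to equivalence over $\C$, the unique first-order interpolant of $A\to B$ over $\C$.
\end{theorem}

\begin{proof}
The direction from left to right follows from Theorem~\ref{thm:forced}. For the converse, let $h$ be a morphism between $\C$-models $M,N$ of signature $\sigma$, with $h(w)=w'$. Let $\bar a$ be values for the free variables of $\chi$, $A$ and $B$, and suppose that $\chi$ holds in $(N,w',\bar a)$.

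The complete theory $T_0$ of $(N,w',\bar a)$ is consistent with $A$. Otherwise $A$ would entail $\neg\eta$ for some property $\eta$ true in $(N,w',\bar a)$, and $\chi\land\neg\eta$ would be an interpolant not equivalent to $\chi$. By Robinson's theorem, $T_0\cup\{A\}$ is consistent with the complete theory of the combined structure $(M,N,h,w,w',\bar a)$. After passing to an elementarily equivalent combined structure, we may therefore assume that $N$ has an expansion to $\sigma_1$ satisfying $A$ at $w'$ and $\bar a$.

Expand $M$ by giving each new symbol at $u$ its interpretation at $h(u)$, and an arbitrary one where $h$ is undefined. Then $h$ is a morphism between the expansions. By Proposition~\ref{prop:inv}, $A$ holds at $w$ and $\bar a$, and hence so does $\chi$.

The same argument applies to $\neg\chi$, which is the unique first-order interpolant of $\neg B\to\neg A$.
\end{proof}

\section{The Least Repair of Interpolation}
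\label{sec:least}

We next show that, for a large family of frame classes, nothing beyond Vlach's operators is needed.

\begin{definition}[Bisimulation Product]
Let $Z$ be a bisimulation between two frames with the same domain, regarded as models of the empty signature, and let $wZw'$. For pairs in $Z$, put $\langle u_1,u_1'\rangle R_a\langle u_2,u_2'\rangle$ iff $u_1R_au_2$ and $u_1'R_au_2'$. The \emph{product} at $\langle w,w'\rangle$ is the frame with the same domain whose worlds are the pairs in $Z$ reachable from $\langle w,w'\rangle$ in zero or more steps. A class is \emph{closed under bisimulation products} if it contains all such products of its members.
\end{definition}

\begin{proposition}\label{prop:classes}
A class is closed under bisimulation products if it is defined by any collection of conditions of the following kinds.
\begin{enumerate}
\item Universal closures of implications from a possibly empty conjunction of $R$-atoms to an $R$-atom. Examples are reflexivity, symmetry, transitivity and Euclideanness of every $R_a$.
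\item Every $R_a$ is serial.
\item Every $R_a$ is transitive and convergent, that is, any two $R_a$-successors of a world have a common $R_a$-successor.
\item Conditions on the sizes of $D_\agt$ and $D_\obj$.
\end{enumerate}
\end{proposition}

\begin{proof}
An $R$-atom holds in the product iff it holds in both coordinates, which gives item~1. Item~2 holds because $Z$ matches successors, and item~4 because the domain is unchanged.

For item~3, fix an agent, and let $\langle u_1,u_1'\rangle$ and $\langle u_2,u_2'\rangle$ be successors of one pair. Take a common successor $p$ of $u_1$ and $u_2$, and a successor $p'$ of $u_1'$ with $pZp'$. By transitivity and convergence, $p'$ and $u_2'$ have a common successor $q'$. Take a successor $q$ of $p$ with $qZq'$. By transitivity, $\langle q,q'\rangle$ is a successor of both given pairs.
\end{proof}

A structure is \emph{recursively saturated} if it realizes every finitely satisfiable recursive set of formulas in one variable with finitely many parameters. Every structure in a finite language is elementarily equivalent to a countable recursively saturated one \cite[Section~2.4]{CK}.

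\begin{proposition}\label{prop:bf}
Let $M$ be a $\sigma_1$-model, $N$ a $\sigma_2$-model and $\sigma=\sigma_1\cap\sigma_2$. Suppose that $(M,w,\bar a)$ and $(N,w',\bar a')$ satisfy the same formulas of $\VV(\sigma)$ with free variables among $\bar x$. Then they can be replaced by elementarily equivalent structures that have the same domain, in which $\bar a=\bar a'$, and whose $\sigma$-reducts admit a bisimulation $Z$ with $wZw'$. If they satisfy the same such formulas of $\HH(\sigma)$, then $Z$ can be taken to be an injective morphism.
\end{proposition}

\begin{proof}
Regard the two structures as one structure with disjoint sorts. We may assume that it is countable and recursively saturated.

A \emph{position} consists of worlds $w_0,\dots,w_m$ and individuals $a_1,\dots,a_l$ of $M$, and corresponding lists $w_i'$ and $a_j'$ in $N$, where $w_0=w$ and $w_0'=w'$. We use these as values of state variables $s_0,\dots,s_m$ and individual variables $x_1,\dots,x_l$. The position is \emph{good} if the same Vlach formulas over $\sigma$ in these free variables hold at $w$ and at $w'$. The initial position, given by $w,\bar a$ and $w',\bar a'$, is good, since we can apply the hypothesis to formulas $\dn s_0\,\theta$.

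A good position can be extended to a good position in the following two ways, and symmetrically with $M$ and $N$ exchanged.
\begin{itemize}
\item \emph{Any individual $a$ of $M$ can be added, together with a suitable $a'$.} For each Vlach formula $\theta$ in the enlarged list of variables, require of $a'$ that $\theta$ hold of it in $N$ if $\theta$ holds of $a$ in $M$. These implications form a recursive set with finitely many parameters. Given finitely many of them, let $\theta$ be the conjunction of those antecedents that are true. Then $\exists x_{l+1}\theta$ holds at $w$, hence at $w'$. So the set is finitely satisfiable, and it is realized. The new position is good by closure under negation.
\item \emph{If $a_j$ is an agent, any $R_{a_j}$-successor $u$ of $w_i$ can be added, together with a suitable $R_{a_j'}$-successor $u'$ of $w_i'$.} Argue in the same way, adding the requirement $w_i'R_{a_j'}u'$. Finite satisfiability now follows by transferring the formula
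\[
@_{s_i}\dia{x_j}\dn s_{m+1}\,@_{s_0}\theta .
\]
\end{itemize}

Since the models are countable, we can form a chain of good positions in which every individual of either model is eventually added, and in which the second step is eventually applied to every $i$, every $j$ and every relevant successor on either side.

The formulas $x_j=x_k$ show that $a_j\mapsto a_j'$ is a type-preserving bijection of the domains. Identify the domains along it, and let $Z$ be the set of all pairs $\langle w_i,w_i'\rangle$. The formulas $@_{s_i}P(\bar y)$ and $@_{s_i}(f(\bar y)=z)$ show that $Z\subseteq{\sim_0}$, and $Z$ matches successors by construction.

In the hybrid case, use hybrid formulas throughout. The formulas $@_{s_i}s_k$ then give $w_i=w_k$ iff $w_i'=w_k'$, so $Z$ is an injective partial function.
\end{proof}

The second part of the next theorem is a term-modal version of the result of \cite{ABM}.

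\begin{theorem}[Interpolation]\label{thm:int}
Let $\C$ be elementary, and let $\alpha$ and $\beta$ be properties over $\sigma_1$ and $\sigma_2$ such that $\alpha\to\beta$ is valid over $\C$. Put $\sigma=\sigma_1\cap\sigma_2$.
\begin{enumerate}
\item If $\C$ is closed under bisimulation products and $\alpha,\beta$ are $\C$-invariant, then $\alpha\to\beta$ has an interpolant over $\C$ in $\VV(\sigma)$.
\item If $\C$ is closed under point-generated subframes, $\alpha\in\HH(\sigma_1)$ and $\beta\in\HH(\sigma_2)$, then it has one in $\HH(\sigma)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For item~1, suppose that there is no such interpolant. Let $\bar x$ list the free individual variables of $\alpha$ and $\beta$, and let $\Phi$ be the set of formulas of $\VV(\sigma)$ with free variables among $\bar x$. Let $\Gamma\subseteq\Phi$ be the set of consequences of $\alpha$ over $\C$.

By compactness, some $\C$-model $(N,w',\bar a')$ satisfies $\Gamma\cup\{\neg\beta\}$. Let $\Delta\subseteq\Phi$ be the set of formulas true there. Some $\C$-model $(M,w,\bar a)$ satisfies $\Delta\cup\{\alpha\}$, since otherwise the negation of a finite conjunction from $\Delta$ would belong to $\Gamma$. By Proposition~\ref{prop:bf}, we may assume that the two models have the same domain, that $\bar a=\bar a'$, and that a bisimulation $Z$ between their $\sigma$-reducts links $w$ to $w'$.

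The product at $\langle w,w'\rangle$ belongs to $\C$. At its world $\langle u,u'\rangle$, interpret $\sigma_1$ as at $u$ in $M$ and $\sigma_2$ as at $u'$ in $N$. These prescriptions agree on $\sigma$. Since $Z$ matches successors, the two projections are morphisms from the respective reducts of this model to $M$ and to $N$. By invariance, $\alpha\land\neg\beta$ holds at $\langle w,w'\rangle$ and $\bar a$, a contradiction.

For item~2, repeat the argument with $\HH$ in place of $\VV$. Now $Z$ is an injective morphism, so both projections are injective. The product is isomorphic to the subframe of $M$ generated by $w$, and so belongs to $\C$. Proposition~\ref{prop:inv}(2) gives the same contradiction.
\end{proof}

Putting the two directions together yields our main theorem.

\begin{theorem}[Least Repair]\label{thm:least}
Let $\C$ be an elementary class of frames.
\begin{enumerate}
\item $\VV\leq_\C\FF$ for every repair $\FF$ over $\C$.
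\item If $\C$ is closed under bisimulation products, then $\VV$ is the least repair over $\C$. In this case $\VV$ expresses exactly the $\C$-invariant properties, and up to equivalence it is the only repair all of whose members are $\C$-invariant.
\end{enumerate}
\end{theorem}

\begin{proof}
For item~1, let $\varphi\in\VV(\sigma)$. It is $\C$-invariant by Proposition~\ref{prop:inv}, so Theorem~\ref{thm:forced} gives a term-modal implication $A\to B$ for it. This implication is valid over $\C$, and so has an interpolant $\theta\in\FF(\sigma)$. For some $m$, the properties $\theta$ and $\varphi$ agree on all $\C$-models with $|D|>m$.

Let $\varepsilon\in\LL(\sigma)$ express $|D|\leq m$, and let $\varphi_m\in\LL(\sigma)$ be given by Proposition~\ref{prop:finite}. Then $(\varepsilon\land\varphi_m)\lor(\neg\varepsilon\land\theta)$ belongs to $\FF(\sigma)$ and is equivalent to $\varphi$ over $\C$.

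For item~2, $\VV$ is a repair by Proposition~\ref{prop:inv} and Theorem~\ref{thm:int}(1), and it is least by item~1. If $\chi$ is $\C$-invariant, then Theorem~\ref{thm:int}(1), applied to $\chi\to\chi$, gives an equivalent formula of $\VV(\sigma)$. Hence a repair $\FF$ consisting of $\C$-invariant properties also satisfies $\FF\leq_\C\VV$.
\end{proof}

\begin{corollary}[Standard Term-modal Logics]\label{cor:cube}
Let $L$ be $\mathbf{S4.2}$ or an extension of $\mathbf K$ by any of the axioms $\mathsf D,\mathsf T,\mathsf B,\mathsf 4,\mathsf 5$. Over the class of frames in which every $\langle W,R_a\rangle$ is a frame for $L$, the least repair is $\VV$, and it is strictly less expressive than $\HH$.
\end{corollary}

\begin{proof}
The first claim follows from Proposition~\ref{prop:classes} and Theorem~\ref{thm:least}. For the second, take two frames with the same domain and universal relations, one with one world and one with two. They are bisimilar, but the hybrid formula $\dn s\,\Box s$ distinguishes them.
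\end{proof}

There are also classes over which the whole hybrid language is needed.

\begin{corollary}[Strict Linear Orders]\label{cor:lin}
Let $\C$ be the class of frames with an infinite domain in which every $R_a$ is a strict linear order on $W$. The least repair over $\C$ is $\HH$.
\end{corollary}

\begin{proof}
The class is elementary and closed under point-generated subframes, so $\HH$ is a repair by Theorem~\ref{thm:int}(2). A morphism between $\C$-models preserves a strict linear order and is therefore injective. By Proposition~\ref{prop:inv}(2), every $\varphi\in\HH(\sigma)$ is $\C$-invariant. By Theorem~\ref{thm:exact}, every repair contains a property equivalent to $\varphi$ over $\C$.
\end{proof}

Elementarity alone does not guarantee that a least repair exists.

\begin{example}[No Least Repair]
Consider frames in which all agents have the same relation. For non-zero cardinals $i,j$, let $G(i,j)$ consist of an irreflexive root and its successors, which are $i$ dead ends and $j$ worlds that see only themselves. Let $\C_1$ consist of the frames $G(i,1)$ and the one-world frames, with arbitrary domains. Define $\C_2$ likewise with $G(1,j)$, and put $\C=\C_1\cup\C_2$. All three classes are elementary.

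A bisimulation between such frames links roots only to roots, dead ends only to dead ends, and reflexive worlds only to reflexive worlds. So $\C_1$ and $\C_2$ are closed under bisimulation products. For $k=1,2$, let $\FF_k(\sigma)$ consist of the properties over $\sigma$ that are equivalent over $\C_k$ to a formula of $\VV(\sigma)$. Then $\FF_k$ is a repair over $\C$. Indeed, $\C_k$ is defined within $\C$ by a single sentence, so we can use an interpolant from Theorem~\ref{thm:int}(1) on $\C_k$ and one from Craig's classical theorem on the rest of $\C$.

For nullary relation symbols $p$ and $q$, the implication
\[
\Diamond(p\land\Box\bot)\land\Diamond(\neg p\land\Box\bot)\ \to\ \neg\bigl(\Diamond(q\land\Diamond\top)\land\Diamond(\neg q\land\Diamond\top)\bigr)
\]
is valid over $\C$. Any interpolant has the empty signature, is true at the root of $G(2,1)$, and is false at the root of $G(1,2)$. A least repair would provide an interpolant belonging to both $\FF_1$ and $\FF_2$. Both roots are bisimilar to the root of $G(1,1)\in\C_1\cap\C_2$, so this interpolant would be both true and false there.
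\end{example}

\section{Failure of Interpolation for Connectives of Bounded Dimension}
\label{sec:dim}

The language $\VV$ has infinitely many state variables. One might hope to manage with finitely many new operators by giving up first-order definability. Since Theorem~\ref{thm:forced}(1) applies to interpolants in any language, we can exclude this too.

\begin{definition}[Connective]
Let $k\geq1$. A \emph{$k$-dimensional connective} $O$ assigns to each frame $F$, functions $e_1,\dots,e_l\colon W\to D$ and sets $X_1,\dots,X_n\subseteq W^k$ a set $O^F(\bar e,\bar X)\subseteq W^k$. The only requirement is that this assignment commute with isomorphisms of frames.

In an extension of the term-modal language by a family of such connectives, formulas are evaluated at $k$-tuples of worlds. Atomic formulas and $K_t$ operate on the first coordinate. The truth set of $O_{t_1,\dots,t_l}(\varphi_1,\dots,\varphi_n)$ under $v$ is $O^F(\bar e,\bar X)$, where $e_i(w)=\llbracket t_i\rrbracket^v_w$ and $X_i$ is the truth set of $\varphi_i$ under $v$. A formula holds at a world $w$ if it holds at $\langle w,\dots,w\rangle$.
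\end{definition}

The Boolean connectives, $K_t$, converse and counting modalities, common knowledge and distributed knowledge are one-dimensional. The actuality operator is two-dimensional, and the hybrid language with $k-1$ state variables is $k$-dimensional. A connective can be regarded as having any larger dimension by leaving the extra coordinates fixed. Thus every finite family of connectives has a common dimension.

Expressive hierarchies for operators of Vlach's kind have been studied by Yanovich~\cite{Yan} and Kocurek~\cite{Koc}. To handle arbitrary connectives, we use bijections in the way Hella~\cite{Hella} does for generalized quantifiers.

\begin{theorem}[Bounded Dimension]\label{thm:dim}
For every $k\geq1$ there is a term-modal implication, valid on all frames, with the following property. Let $\C$ be any class containing a frame in which $W$ and $D_\obj$ are countably infinite and every $R_a$ is $W\times W$. Then the implication has no interpolant over $\C$ in any extension of the term-modal language by $k$-dimensional connectives.
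\end{theorem}

\begin{proof}
Let $\sigma$ consist of one unary relation symbol $P$ on objects, and put
\[
\gamma:=\Diamond\dn s_0\,\Diamond\dn s_1\cdots\Diamond\dn s_k\,\neg\exists y\bigwedge_{i\leq k}@_{s_i}P(y).
\]
Let $A\to B$ be the implication given by Theorem~\ref{thm:forced} for $\gamma$ and the class of all frames. Every interpolant over $\C$ agrees with $\gamma$ on nameable $\C$-models. We construct two such models that $\gamma$ distinguishes and the extended language does not.

On the given frame, let $M_1$ interpret $P$ so that the relation $d\in I(P,w)$ is the countable random bipartite graph between objects and worlds. This means the following.
\begin{enumerate}
\item[(a)] Every pattern of $P$ and $\neg P$ on finitely many distinct objects is realized by infinitely many worlds.
\item[(b)] Every such pattern on finitely many distinct worlds is realized by infinitely many objects.
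\end{enumerate}
Fix distinct worlds $u_0,\dots,u_k$, and obtain $M_0$ by deleting the objects that satisfy $P$ at all of them. Then (a) still holds. Also (b) holds for patterns on at most $k$ worlds, because such a pattern omits some $u_i$ and can be extended by $\neg P$ there. In particular, the frames of $M_0$ and $M_1$ are isomorphic. Both models are nameable, and $\gamma$ is true everywhere in $M_0$ and false everywhere in $M_1$.

Let $Y$ be a finite set of individual variables. Say that $(\bar w,v)$ in $M_0$ and $(\bar w',v')$ in $M_1$, where $\bar w,\bar w'\in W^k$, \emph{correspond on $Y$} if $v$ and $v'$ agree on the agent variables in $Y$, and the maps $w_i\mapsto w_i'$ and $v(y)\mapsto v'(y)$ for $y\in Y$ are well-defined injections that preserve $P$ and $\neg P$. We show by induction that corresponding pairs satisfy the same formulas over $\sigma$ with free variables in $Y$.
\begin{itemize}
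\item The atomic case is immediate, since the only terms over $\sigma$ are variables.
\item For a quantifier, answer an agent by the same agent, and an object already named in $Y$ by its partner. Answer a new object by a new object with the same pattern on the at most $k$ current worlds, which exists by (b).
\item For a connective $O$, use (a) to extend $w_i\mapsto w_i'$ to a permutation $\pi$ of $W$ such that, for every world $u$ and every object variable $y\in Y$,
\[
v(y)\in I^{M_0}(P,u)\quad\text{iff}\quad v'(y)\in I^{M_1}(P,\pi(u)).
\]
Extend $v(y)\mapsto v'(y)$ to a type-preserving bijection of the domains that fixes the agents. As all relations $R_a$ are universal, these maps form an isomorphism of frames. For every $\bar u\in W^k$, the pairs $(\bar u,v)$ and $(\pi(\bar u),v')$ correspond on $Y$. By the inductive hypothesis, the isomorphism carries the truth sets of the arguments of $O$ in $M_0$ to those in $M_1$. It does the same for the constant functions denoted by the indices. Since $O$ commutes with isomorphisms, the claim follows. This case includes $\neg$, $\land$ and $K_t$.
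\end{itemize}

Any two constant tuples of worlds correspond on $\emptyset$. By the quantifier step, valuations can then be chosen that correspond on any given finite $Y$. So no formula of the extended language over $\sigma$ is true everywhere in $M_0$ and false everywhere in $M_1$, and none is an interpolant.
\end{proof}

\begin{remark}\label{rem:foml}
To obtain the results for ordinary constant-domain first-order modal logic, delete the sort of agents, replace the relations $R_a$ by a single relation, and read every $K_t$ as $\Box$. In Section~\ref{sec:forced}, only $\rho=\obj$ is then used and $S$ becomes binary. The proofs are otherwise unchanged.
\end{remark}

\section{Conclusion}

We have shown that, over elementary classes closed under bisimulation products, Vlach's operators are exactly what a Boolean-closed first-order extension of term-modal logic needs for interpolation. For the standard logics, the ability of hybrid logic to test the identity of worlds is dispensable, while no family of connectives of bounded dimension is enough. Both lower bounds rest on the fact that a non-rigid constant can define a bounded morphism into a model described within the domain.

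Several questions remain. One is to characterize the elementary classes that have a least repair; we have not settled the case of $\mathbf{S4.3}$. Another is to describe all repairs between $\VV$ and $\HH$, even for $\mathbf{S5}$. Finally, in view of \cite{Saw24,Saw25}, it would be useful to have a proof system for $\VV$ with equality and non-rigid terms from whose derivations interpolants can be read off.

\end{document}
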